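# Efficiency of the adjusted multiple correlation coefficient with non-Gaussian independent components

Claude

*Autonomous unpublished manuscript*

## Summary

When the ratio of dimension to sample size tends to $q<1$, the adjusted squared multiple correlation coefficient has the same limiting variance under many independent component models as under normality. We ask whether this variance can be reduced. Our model has as many centred latent components as variables, with a common known distribution that has a finite fourth moment. The response and the residual are spread over many components, and the population coefficient lies strictly between zero and one. If the component distribution has finite differential entropy, the minimax efficiency of the adjusted coefficient tends to one as $q\to1$. If it is symmetric and non-Gaussian, with Fisher information $J\le\infty$, the efficiency tends to $2/(J+1)<1$ as $q\to0$. If it has no singular continuous part, the root-$n$ rate can be beaten when $q$ is below the total mass of its atoms, and cannot be beaten when $q$ is above that mass.

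*Some key words:* Fisher information; Independent component model; Minimax lower bound; Multiple correlation.

## 1. Introduction

The squared multiple correlation coefficient $\rho^2$ is the proportion of the variance of one variable that is explained linearly by $p-1$ others. Its sample version $R^2$, computed from $n$ observations, is biased upwards, and is commonly replaced by an adjusted version $R^{*2}$. Zheng et al. (2014) found the limiting distribution of $R^{*2}$ under an independent component model with $p/n\to q<1$. Their variance does not involve the distribution of the components, and it diverges as $q\to1$. It is natural to ask whether these features belong to the statistic or to the estimation problem.

Optimality results for multiple correlation go back to Olkin & Pratt (1958) and Giri & Kiefer (1964), who assumed normality. In high dimensions, Li & Hong (2024) extended the limit theorem of Zheng et al. (2014) and identified the role of kurtosis. Dicker (2014), Kong & Valiant (2018) and Hong et al. (2026) constructed other estimators under conditions on the covariance matrix. Verzelen & Gassiat (2018) obtained minimax rates under normality. A Gaussian lower bound, however, does not limit what can be done with a given non-Gaussian distribution, under which the sample covariance matrix is no longer sufficient.

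That extra information is studied in independent component analysis. Efficiency in fixed dimension was treated by Amari & Cardoso (1997) and Chen & Bickel (2006), and Auddy & Yuan (2023) found the minimax rate for the mixing matrix when $p/n$ is small. For sparse components, Spielman et al. (2012) proved exact recovery when $n$ is at least of order $p\log p$, and Kabashima et al. (2016) derived a threshold in proportional dimension by the replica method. These results do not determine the risk for $\rho^2$, since a plug-in estimator can have bias of order $p/n$.

In this article, we bound the minimax variance for $\rho^2$ with the component distribution fixed and known. We show that $R^{*2}$ becomes fully efficient as $q\to1$ for every distribution with finite entropy. For symmetric non-Gaussian distributions we find its exact loss of efficiency when $p/n\to0$, with no further restriction on the growth of $p$. For distributions without a singular continuous part, we locate the value of $q$ at which the root-$n$ rate becomes optimal. We do not determine the minimax variance at intermediate values of $q$.

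## 2. A brief review of the adjusted coefficient

We consider the independent component model
$$
Y_i=DX_i\qquad(i=1,\ldots,n),\tag{1}
$$
where $D$ is an unknown nonsingular $p\times p$ matrix. The entries of the $X_i$ are independent, with a fixed distribution $F$ that has mean zero, variance one and a finite fourth moment. This is the model of Zheng et al. (2014) with as many components as variables, which is the case used in their simulations.

Let $\sigma_{11}$ and $\omega_{11}$ be the leading entries of $\Sigma=DD^{\rm T}$ and $\Sigma^{-1}$. Let $d$ be the first row of $D$ and $e$ the first column of $D^{-1}$, both scaled to unit length. Then $d^{\rm T}X_i$ is the standardized response, $e^{\rm T}X_i$ is the standardized residual, and
$$
1-\rho^2=(\sigma_{11}\omega_{11})^{-1}=(d^{\rm T}e)^2 .
$$
The adjusted coefficient is $R^{*2}=\max\{R^2-(p-1)(1-R^2)/(n-p),\,0\}$.

Fix $t\in(0,1)$ and a sequence $\eta_p\to0$ with $\eta_p\ge p^{-1/4}$, and let
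$$
\mathcal D_p=\{D:\ \|d\|_\infty\le\eta_p,\ \|e\|_\infty\le\eta_p,\ |\rho^2-t|\le\eta_p\}.
$$
Along any sequence $D\in\mathcal D_p$ with $p\to\infty$ and $p/n\to q<1$, Theorem 2 of Zheng et al. (2014) gives, after simplifying the variance,
$$
n^{1/2}(R^{*2}-\rho^2)\to N\{0,v(q)\},\qquad v(q)=2(1-t)^2\Big(2t+\frac q{1-q}\Big)\tag{2}
$$
in distribution; see also Li & Hong (2024).

Zheng et al. (2014) restrict only $d$. We also restrict $e$, because the kurtosis of $F$ otherwise enters the variance. In fixed dimension, for example, the delta method gives the additional term $(1-\rho^2)^2(EX_{11}^4-3)\sum_j(d_j^2-e_j^2)^2$.

## 3. The limits of improvement

For $L>0$, define the minimax risk
$$
\mathcal R_{n,p}(L)=\inf_T\sup_{D\in\mathcal D_p}E\min\{n(T-\rho^2)^2,L\},
$$
where the estimator $T$ may be randomized and may depend on $F$. Let
$$
V_-(q)=\lim_{L\to\infty}\liminf\mathcal R_{n,p}(L),\qquad V_+(q)=\lim_{L\to\infty}\limsup\mathcal R_{n,p}(L),
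$$
where the inner limits are taken as $p\to\infty$ and $p/n\to q\in[0,1)$. By (2), $V_-(q)\le V_+(q)\le v(q)$. The ratios $V_\pm(q)/v(q)$ measure the efficiency of $R^{*2}$.

Let $J=\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and let $J=\infty$ otherwise. Then $J\ge1$, with equality only for the normal distribution. Let $q_{\rm a}$ be the total mass of the atoms of $F$, and let $q_{\rm s}\ge q_{\rm a}$ be the mass of its singular part. We state the three results first and then discuss their conditions.

**Theorem 1.** *Under model (1), if $F$ has a density with finite differential entropy, then $V_\pm(q)/v(q)\to1$ as $q\to1$.*

**Theorem 2.** *Under model (1), the following hold.*

(i) *For every $q\in[0,1)$, we have $V_-(q)\ge 2v(0)/(J+1)$.*

(ii) *If $F$ is symmetric and non-Gaussian, then*
$$
\frac{V_\pm(0)}{v(0)}=\lim_{q\to0}\frac{V_\pm(q)}{v(q)}=\frac2{J+1}.
$$
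*In particular, $V_+(q)<v(q)$ for all sufficiently small $q>0$.*

**Theorem 3.** *Under model (1), the following hold.*

(i) *If $0\le q<q_{\rm a}$, then $V_+(q)=0$. More precisely, there is an estimator, not depending on $F$, whose error is $O_p\{n^{-1/2}(\|d\|_\infty+\|e\|_\infty)\}$ uniformly over all nonsingular $D$.*

(ii) *If $q_{\rm s}<q<1$, then $V_-(q)>0$. Hence no estimator has error $o_p(n^{-1/2})$ uniformly over $\mathcal D_p$.*

Theorem 1 covers every bounded density, however far it is from normal. It shows that the factor $1/(1-q)$ in (2), together with its leading constant, is unavoidable even when $F$ is known. The reason is that a component is seen only through a low-dimensional projection once the other covariates have been regressed out, and this projection is nearly Gaussian. The lower bounds also hold for any larger model, such as one with unknown mean, unknown $F$ or more components than variables.

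The constant in Theorem 2 comes from the classical information matrix of independent component analysis. The new assertion is that it can be attained for all $p=o(n)$ with $p\to\infty$, although a bias of order $p/n$ may then dominate the standard error. The symmetry of $F$ is used to remove this bias.

If $F$ has no singular continuous part, then $q_{\rm a}=q_{\rm s}$, and Theorem 3 settles the root-$n$ question for every $q\ne q_{\rm a}$. For sparse components this boundary agrees with the counting threshold of Kabashima et al. (2016).

The estimator in Theorem 3(i) is simple to describe. Put $K_n=\lceil\log n\rceil$ and $k_n=p+\lceil n/(\log n)^{1/2}\rceil$. Call $w\ne0$ admissible if some $K_n$ values account for at least $k_n$ of the numbers $w^{\rm T}Y_i$, and let
$$
\hat\tau(w)=n^{-2}\,\#\{(i,i'):w^{\rm T}Y_i=w^{\rm T}Y_{i'}\}.
$$
Choose $p$ linearly independent admissible vectors that maximize the sum of the $\hat\tau(w)$. Scale each so that $n^{-1}\sum_i(w^{\rm T}Y_i)^2=1$, and use them as the rows of $\hat W$. The estimator is the squared multiple correlation coefficient of the matrix $(\hat W^{\rm T}\hat W)^{-1}$.

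## 4. Some examples

The main simulation of Zheng et al. (2014) uses uniform components, with $d$ and $e$ having entries of order $p^{-1/2}$. Here $J=\infty$, the entropy is finite and $q_{\rm s}=0$. The efficiency of $R^{*2}$ is therefore positive for every $q>0$, tends to zero as $q\to0$, and tends to one as $q\to1$. For Laplace components the two limits are $2/3$ and $1$, and for standardized $t_5$ components they are $8/9$ and $1$.

Suppose next that each component is zero with probability $a$ and normal otherwise, and that $d$ and $e$ have entries of order $p^{-1/2}$. An error of order $n^{-1}$ is then attainable for $q<a$. For $q>a$, the minimax rate over $\mathcal D_p$ is $n^{-1/2}$.

If $F$ has finite support, we may instead scale the rows of $\hat W$ so that the recovered components have equal ranges. The proof of Theorem 3(i) then shows that $\rho^2$ is recovered exactly, with probability tending to one, for every $q<1$. Thus the entropy condition in Theorem 1 cannot simply be dropped.

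Our estimators involve nonconvex searches, and we make no claim about their computational cost. Nor do we know whether $R^{*2}$ is exactly efficient at some fixed $q<1$ for a non-Gaussian $F$.

## Appendix

### A.1. Preliminaries

We write $C$ and $c$ for positive constants not depending on $n$, $p$ or $D$. The $j$th coordinate vector is $\iota_j$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The vectors $x_j,y_j\in\mathbb R^n$ hold the $n$ values of the $j$th latent and observed variables. We write $\mathcal H$ for differential entropy, $W_2$ for quadratic Wasserstein distance, and ${\rm KL}(\zeta)$ for the Kullback–Leibler divergence of the law of $\zeta$ from the standard normal.

Let $Z$ be an $m\times n$ matrix of independent variables with law $F$, where $m\to\infty$ and $m/n\to\gamma<1$. We use the following facts.

(F1) With probability tending to one, $\|ZZ^{\rm T}/n-I\|\le C(m/n)^{1/2}$, where $C$ depends only on $F$. If $\gamma>0$, the extreme eigenvalues converge to $(1\pm\gamma^{1/2})^2$. See Bai & Yin (1993) and, for $\gamma=0$, Chen & Pan (2012) and Oliveira (2016).

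(F2) If $\gamma>0$, the spectral measure of $ZZ^{\rm T}/n$ at any deterministic unit vector converges in probability to the Marčenko–Pastur law. The same holds for $Z^{\rm T}Z/n$, with the companion law as limit (Bai et al., 2007).

(F3) For a regular family with information $I(h)$, and the squared cosine prior on $[-H,H]$, every estimator $T$ satisfies $E\{T-g(h)\}^2\ge\{Eg'(h)\}^2/\{EI(h)+\pi^2/H^2\}$. This is the van Trees inequality (Gill & Levit, 1995).

Truncation of the loss is harmless in our lower bounds. Suppose that a prior gives $\mathcal D_p$ probability tending to one, and that $U=n^{1/2}(\rho^2-t_n)$ has bounded fourth moment for some constants $t_n$. If $T'$ is $T$ clipped to $[-K,K]$, then
$$
(T'-U)^2\le\min\{(T-U)^2,4K^2\}+4U^4/K^2.\tag{A1}
$$
Hence $V_-(q)$ is at least the lower limit of the quadratic Bayes risk for $U$.

### A.2. A triangular prior

The use of triangular transformations follows Giri & Kiefer (1964). Let $p_0$ and $p-p_0$ both be of order $n$, and let $\omega_0>1$. Choose unit vectors $d_0,e_0\in\mathbb R^{p_0}$ with entries $\pm p_0^{-1/2}$ and $(d_0^{\rm T}e_0)^{-2}=\omega_0+O(p_0^{-1})$. We absorb this rounding error into $\omega_0$.

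Let $D_0$ have first row $d_0^{\rm T}$, with its other rows spanning the orthogonal complement of $e_0$, and multiply its columns by independent random signs. The first column $w_0$ of $D_0^{-1}$ has $\|w_0\|^2=\omega_0$. We reveal $D_0$, generate $y_1,\ldots,y_{p_0}$ from $x_1,\ldots,x_{p_0}$ by $D_0$, and set
$$
y_j=x_j+\theta_jy_1+\sum_{l=2}^{j-1}\beta_{jl}y_l\qquad(p_0<j\le p).
$$
Here $\theta_j=s_j^{1/2}G_j$, the $G_j$ are independent standard normal variables, and the $s_j$ are of order $1/n$. The first column of $D^{-1}$ is $(w_0^{\rm T},-\theta_{p_0+1},\ldots,-\theta_p)^{\rm T}$, and $\sigma_{11}=1$. Hence
$$
\omega:=(1-\rho^2)^{-1}=\omega_0+\sum_{j>p_0}\theta_j^2 .
$$
We always arrange that $\omega_0+\sum_j s_j=(1-t)^{-1}+O(n^{-1/2})$. Then $D\in\mathcal D_p$ with probability tending to one, and $n^{1/2}\{\omega-(1-t)^{-1}\}$ has bounded moments.

Let $\Pi_j$ project onto the orthogonal complement of $y_2,\ldots,y_{j-1}$, and put $z_j=\Pi_jy_j=\Pi_j(x_j+\theta_jy_1)$. Let $\mathcal F_j$ be generated by $D_0,y_1,\ldots,y_{p_0},z_{p_0+1},\ldots,z_j$. By induction, $\Pi_j$ is $\mathcal F_{j-1}$-measurable, and neither $\Pi_j$ nor $z_j$ depends on the $\beta_{jl}$.

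Give the $\beta_{jl}$ independent $N(0,\tau_j^2)$ priors. Conditionally on the past, $x_j$ and $\theta_j$, the vectors $y_j$ and $z_j+\sum_l\beta_{jl}y_l$ are Gaussian with the same covariance. Their means differ by a fixed vector in the range of that covariance, so their total variation distance tends to zero as $\tau_j\to\infty$. Choose the $\tau_j$ successively so that each expected distance is at most $n^{-2}$. The data can then be simulated from $\mathcal F_p$ with total variation error at most $1/n$, jointly with the $\theta_j$. Applying (A1), and linearizing $\rho^2=1-1/\omega$, we obtain
$$
V_-(q)\ge(1-t)^4\liminf\, nE\,{\rm var}(\omega\mid\mathcal F_p).\tag{A2}
$$

For fixed $s_j$, the pair $(\theta_j,z_j)$ depends on the past only through $\mathcal F_{j-1}$. Thus the $\theta_j$ are independent given $\mathcal F_p$, and the posterior of $\theta_j$ is its law given $\mathcal F_j$.

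Let $Z_j$ have rows $x_1^{\rm T},\ldots,x_{j-1}^{\rm T}$, let $P_j$ project onto its null space, and put $N_j=n-j+1$. Let $w_j$ hold the first $j-1$ entries of the first column of $D^{-1}$. By (F1), $Z_j$ has full rank with probability tending to one. In that case, given $\mathcal F_{j-1}$, observing $z_j$ is equivalent to observing
$$
P_jx_j,\qquad\theta_j+u_j^{\rm T}x_j,\qquad\text{where}\quad u_j=\frac{\Pi_jy_1}{\|\Pi_jy_1\|^2}=Z_j^{\rm T}(Z_jZ_j^{\rm T})^{-1}w_j .
$$
The last identity holds because both sides lie in the row space of $Z_j$ and have inner products $1,0,\ldots,0$ with $y_1,\ldots,y_{j-1}$.

Let $\nu_j$ be the law of $s_j^{-1/2}u_j^{\rm T}x_j$ given $(Z_j,w_j,P_jx_j)$. For independent $G\sim N(0,1)$ and $\zeta\sim\nu$, put $\mathcal M(\nu)=E\,{\rm var}(G^2\mid G+\zeta)$. Then, uniformly in $j$,
$$
E\,{\rm var}(G_j^2\mid\mathcal F_p)=E\mathcal M(\nu_j)+o(1).\tag{A3}
$$

We need three properties of $\mathcal M$.

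First, $2-\mathcal M\{N(0,\sigma^2)\}=2/(1+\sigma^2)^2$.

Second, $\mathcal M$ is weakly continuous. With $\varphi$ the normal density, $2-\mathcal M(\nu)=\int(\varphi''*\nu)^2/(\varphi*\nu)$. The integrand is dominated by $\{(x^2-1)^2\varphi\}*\nu$, whose integral is always $2$. Both functions converge pointwise under weak convergence, so generalized dominated convergence applies.

Third, $\mathcal M(\nu)>0$ unless $\nu$ is a point mass. Indeed, the law of $\zeta$ given $G+\zeta=z$ is equivalent to $\nu$, and $(z-\zeta)^2$ is $\nu$-almost surely constant for at most one $z$.

Finally, $w_j$ is independent of $(Z_j,x_j)$ and has independent symmetric signs, while the rows of $Z_j$ are exchangeable. In studying $\nu_j$ we may therefore permute the entries of $w_j$ at random, and assume that
$$
E(w_jw_j^{\rm T}\mid\|w_j\|)=\|w_j\|^2I/(j-1).\tag{A4}
$$

### A.3. Proof of Theorem 1

The next two lemmas give a conditional central limit theorem in the spirit of Diaconis & Freedman (1984) and Reeves (2017). Here the projections are generated by the non-Gaussian data. In both lemmas, $\xi\in\mathbb R^n$ has independent entries with law $F$, which has finite entropy.

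**Lemma A1.** *For each $\epsilon>0$ there is $C_\epsilon$ such that, for every $r\times n$ matrix $U$ with orthonormal rows,*
$$
{\rm KL}(U\xi)\le\epsilon r+C_\epsilon\sum_i(U^{\rm T}U)_{ii}^2 .
$$

*Proof.* Let $G$ be an independent standard normal vector and put $\mu=\xi+\sigma G$. For independent $\zeta_i$ with finite entropies, we have $\mathcal H(U\zeta)\ge\sum_i(U^{\rm T}U)_{ii}\mathcal H(\zeta_i)$ (Zamir & Feder, 1993; Rioul, 2011). Apply this to $G$ conditionally on $\mu$. In terms of mutual information $\mathcal I$,
$$
\mathcal H(U\mu)-\mathcal H(U\xi)=\mathcal I(UG;U\mu)\le\mathcal I(UG;\mu)\le r\,\mathcal I(G_1;\mu_1)=r\{\mathcal H(\mu_1)-\mathcal H(\xi_1)\}.
$$
By upper semicontinuity of entropy under convergence of laws and second moments, we may fix $\sigma$ so that the right side is at most $\epsilon r/2$.

By convexity, the divergence of $U\mu$ from $N\{0,(1+\sigma^2)I\}$ is at most $W_2^2\{U\xi,N(0,I)\}/(2\sigma^2)$. Writing both divergences as entropy deficits gives
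$$
{\rm KL}(U\xi)\le\epsilon r/2+W_2^2\{U\xi,N(0,I)\}/(2\sigma^2).
$$

Choose a standardized law $F'$ with $W_2^2(F,F')\le\epsilon\sigma^2/2$ whose density $f$ is supported on a compact interval and is bounded above and away from zero there. Its Stein kernel $\tau(x)=f(x)^{-1}\int_x^\infty zf(z)\,dz$ is bounded and has mean one. If $\xi'$ has independent entries with law $F'$, then $U\xi'$ has Stein kernel $E[U{\rm diag}\{\tau(\xi_i')\}U^{\rm T}\mid U\xi']$.

Proposition 3.1 of Ledoux et al. (2015) bounds the squared $W_2$ distance to the standard normal by the mean squared Frobenius distance of the Stein kernel from $I$. Hence
$$
W_2^2\{U\xi',N(0,I)\}\le{\rm var}\{\tau(\xi_1')\}\sum_i(U^{\rm T}U)_{ii}^2.
$$
Coupling the entries independently gives $W_2^2(U\xi,U\xi')\le r\epsilon\sigma^2/2$. The triangle inequality completes the proof. ∎

**Lemma A2.** *Let $Z$ be as in §A.1 with $\gamma=1-\kappa$, let $N=n-m$, and let $P$ project onto the null space of $Z$. Let $w$ be a random unit vector with $Eww^{\rm T}=I/m$, and let $Z$, $w$ and $\xi$ be independent. Put $u=N^{1/2}Z^{\rm T}(ZZ^{\rm T})^{-1}w$, and let $\nu$ be the law of $u^{\rm T}\xi$ given $(Z,w,P\xi)$. For each $\epsilon>0$ there is $\kappa_0>0$, depending only on $\epsilon$ and $F$, such that for $0<\kappa<\kappa_0$,*
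$$
\limsup{\rm pr}[W_2\{\nu,N(0,1)\}>\epsilon]\le\epsilon .
$$

*Proof.* Let $\kappa<1/2$ and $K\ge1$. The Marčenko–Pastur density is then at most $x^{-1/2}$, its left edge is at least $\kappa^2/4$, and it integrates $x^{-1}$ to $1/\kappa$.

Let $Q$ be the spectral projection of $Z^{\rm T}Z/n$ for the interval $(0,K^2\kappa^2]$. By (F1) and (F2),
$$
\|u\|^2\to1,\qquad\|u-Qu\|^2\le2/K+o_p(1),
$$
the first convergence being in probability. Also by (F2), the exchangeable diagonal entries of $P+Q$ converge in probability to a constant that is at most $3K\kappa$. Thus, with probability tending to one, $Z$ satisfies
$$
{\rm tr}(P+Q)\le4KN,\qquad\sum_i(P+Q)_{ii}^2\le16K^2\kappa N,
$$
$$
\|E(uu^{\rm T}\mid Z)\|=\frac Nm\|(ZZ^{\rm T})^{-1}\|\le\frac{11}N .
$$

Fix such a $Z$. By Lemma A1, with $\epsilon'$ in place of $\epsilon$, the divergence of $(P+Q)\xi$ from the standard normal on its range is at most $\Delta N$, where $\Delta=4K\epsilon'+16C_{\epsilon'}K^2\kappa$. By the chain rule, the same bound holds for the mean divergence of the law of $Q\xi$ given $P\xi$.

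The inequality $W_2^2\le2\,{\rm KL}$ of Talagrand (1996) now gives a standard normal vector $\zeta$ on the range of $Q$, independent of $P\xi$, with $E\|Q\xi-\zeta\|^2\le2\Delta N$. We take $(\xi,\zeta)$ independent of $w$. In the decomposition
$$
u^{\rm T}\xi=u^{\rm T}\zeta+u^{\rm T}(Q\xi-\zeta)+(u-Qu)^{\rm T}\xi,
$$
the first term has law $N(0,\|Qu\|^2)$ given $(w,P\xi)$. The second has mean square at most $22\Delta$. The third has mean square $\|u-Qu\|^2$ given $w$. Choose $K$ large, then $\epsilon'$ small, then $\kappa_0$ small, and apply Markov's inequality. ∎

*Proof of Theorem 1.* Fix $A>1$ and $b\in(0,1)$ with $b\log A<t/(1-t)$, and let $A(1-q)<1/2$. Use the prior of §A.2, with $j>p_0$ exactly when $N_j\le A(n-p)$, and with
$$
\omega_0=\frac1{(1-t)(1+b\log A)},\qquad s_j=\frac{b\omega_0}{N_j}\exp\Big(\frac{n^{1/2}h}{N_j}\Big).
$$
The hyperparameter $h$ has the prior in (F3). We have
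$$
\sum_{j>p_0} N_j^{-1}=\log A+O(n^{-1}),\qquad n\sum_{j>p_0} N_j^{-2}\to\lambda:=\frac{1-A^{-1}}{1-q}.
$$

The score for $h$ based on $\mathcal F_p$ is the conditional mean of $n^{1/2}\sum_j(G_j^2-1)/(2N_j)$. By posterior independence given $h$, and by (A3),
$$
I(h)=\sum_{j>p_0}\frac n{4N_j^2}\{2-E\mathcal M(\nu_j)+o(1)\}.
$$

By (A4), $\nu_j$ is the law in Lemma A2 scaled by $\sigma_j$, where $\sigma_j^2=\|w_j\|^2/(N_js_j)$. Up to an $o_p(1)$ term, $\sigma_j^2$ lies between $1/b$ and $(1+b\log A)/b$, and $2/(1+1/b)^2<2b^2$. Along any sequence of indices, the limit points of $N_j/n$ lie in $[1-q,A(1-q)]$.

Lemma A2 and the continuity of $\mathcal M$ therefore show that, for $q$ close enough to one, $2-E\mathcal M(\nu_j)\le2b^2+o(1)$ uniformly in $j$ and $h$. Consequently $I(h)\le b^2\lambda/2+o(1)$.

Let $g(h)=E(\omega\mid h)$. Uniformly in $h$,
$$
n^{1/2}g'(h)\to b\omega_0\lambda,\qquad n\,{\rm var}(\omega\mid h)\to2b^2\omega_0^2\lambda.
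$$
By (F3) and the triangle inequality,
$$
\liminf\{nE\,{\rm var}(\omega\mid\mathcal F_p)\}^{1/2}\ge\frac{b\omega_0\lambda}{(b^2\lambda/2+\pi^2/H^2)^{1/2}}-b\omega_0(2\lambda)^{1/2}.
$$
Using (A2) and letting $H\to\infty$, we obtain
$$
V_-(q)\ge\frac{2(1-t)^2}{1-q}\,\frac{(1-b)^2(1-A^{-1})}{(1+b\log A)^2}.
$$
Let $q\to1$, then $b\to0$, then $A\to\infty$. Since $(1-q)v(q)\to2(1-t)^2$ and $V_+(q)\le v(q)$, the theorem follows. ∎

### A.4. Proof of Theorem 2

Write $A^\circ$ for the matrix $A$ with its diagonal set to zero. We use the identity $\|dd^{\rm T}-ee^{\rm T}\|_F^2=2\rho^2$.

*Proof of part* (i). We may assume that $J<\infty$; let $s=-f'/f$. As in §A.2, choose $D$ so that $d$ and $e$ have entries $\pm p^{-1/2}$ and $\rho^2=t+O(p^{-1})$. Put $A=(dd^{\rm T}-ee^{\rm T})^\circ$, so that $\|A\|_F^2\to2t$.

For $|h|\le H$ and large $p$, the matrices $D\exp(n^{-1/2}hA)$ lie in $\mathcal D_p$. At every $h$, the score of one observation is $n^{-1/2}\sum_{j\ne k}A_{jk}s(X_{1j})X_{1k}$. Hence $I(h)=(J+1)\|A\|_F^2$.

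Along this path, $\sigma_{11}\omega_{11}$ is proportional to
$$
\{d^{\rm T}\exp(2n^{-1/2}hA)d\}\{e^{\rm T}\exp(-2n^{-1/2}hA)e\}.
$$
Thus $n^{1/2}\partial\rho^2/\partial h\to4t(1-t)$ uniformly in $h$. Applying (F3) and (A1), and letting $H\to\infty$, gives $V_-(q)\ge8t(1-t)^2/(J+1)$. ∎

For part (ii), let $q_n=p/n\to q$, where $q\ge0$ is small. Constants do not depend on $q$. We write $o_*(1)$ for a quantity that tends to zero when $n\to\infty$ and then $q\to0$, and also when $n\to\infty$ with $q=0$. Put
$$
\epsilon=q_n^{9/20},\qquad\delta=\epsilon^{2/3}=q_n^{3/10}.
$$
Split the data into five pilot samples of size $n_1=\lceil nq_n^{1/20}\rceil$ and a main sample of size $n_0=n-5n_1$. Estimators are defined arbitrarily when a construction below fails.

Let $\phi(u)=E\cos(u^{\rm T}X_1)$. For a pilot sample with second moment matrix $\hat\Sigma$, let $\hat W$ minimize
$$
\sup_{\|u\|\le1}\Big|n_1^{-1}\sum_i\cos(u^{\rm T}WY_i)-\phi(u)\Big|\quad\text{subject to}\quad W\hat\Sigma W^{\rm T}=I.
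$$
To select a minimizer, we whiten the sample, apply an independent uniform rotation, and use a fixed measurable rule. The law of $B=\hat WD$ then does not depend on $D$.

**Lemma A3.** *With probability tending to one, $\|BB^{\rm T}-I\|\le\epsilon$ and, after a signed permutation of the rows of $B$, every row and column of $B-I$ and of $B^{-1}-I$ has norm at most $C\delta$.*

*Proof.* The matrix $(B^{\rm T}B)^{-1}$ is the second moment matrix $S_1$ of the latent pilot sample. Since $(p/n_1)^{1/2}\le q_n^{19/40}$, (F1) gives the first assertion.

By symmetrization and contraction, the supremum over $\|u\|\le2$ of $|n_1^{-1}\sum_i\cos(u^{\rm T}X_i)-\phi(u)|$ has mean at most $C(p/n_1)^{1/2}$. By the bounded differences inequality, it is at most $\epsilon$ with probability tending to one. Comparing $\hat W$ with the feasible choice $S_1^{-1/2}D^{-1}$ gives $|\phi(B^{\rm T}u)-\phi(u)|\le C\epsilon$ for $\|u\|\le1$.

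Put $\ell(s)=\log E\cos(sX_{11})+s^2/2$ and $\Lambda(u)=\sum_j\ell(u_j)$. Since $\phi(u)\ge1-\|u\|^2/2$, taking logarithms gives
$$
|\Lambda(B^{\rm T}u)-\Lambda(u)|\le C\epsilon\qquad(\|u\|\le1).\tag{A5}
$$
The function $\ell$ is even and four times continuously differentiable, with $\ell(s)=O(s^4)$ and $\ell'(s)=O(|s|^3)$. As $F$ is non-Gaussian, $\ell$ does not vanish identically near zero. Hence $|\ell(s)|/s^3$ has a positive maximum on $(0,1/2]$, at $s_0$ say.

Every unit vector $b$ then satisfies
$$
|\Lambda(s_0b)|\le|\ell(s_0)|\sum_k|b_k|^3\le|\ell(s_0)|\,\|b\|_\infty.
$$
By (A5), each row of $B$ has an entry of modulus at least $1-C\epsilon$. The rows are nearly orthonormal, so after a signed permutation
$$
|B_{jj}-1|+\sum_{k\ne j}B_{jk}^2\le C\epsilon\qquad(j=1,\ldots,p).
$$

Choose $s_1\in(0,1/2]$ with $\ell'(s_1)\ne0$. For a unit vector $u$ orthogonal to $\iota_j$, let
$$
g(z)=\Lambda\{B^{\rm T}(s_1\iota_j+zu)\}-\Lambda(s_1\iota_j+zu).
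$$
For $|z|\le1/2$ we have $|g|\le C\epsilon$ and $|g'''|\le C$. A central difference with step $\epsilon^{1/3}$ gives $|g'(0)|\le C\delta$. On the other hand,
$$
g'(0)=\sum_k(B^{\rm T}u)_k\,\ell'(s_1B_{jk})=\ell'(s_1)u^{\rm T}B\iota_j+O(\epsilon).
$$
Thus $\|B\iota_j-\iota_j\|\le C\delta$. The other bounds follow from $B^{\rm T}-I=B^{\rm T}(I-B)+(B^{\rm T}B-I)$ and $\|B^{-1}-B^{\rm T}\|\le C\epsilon$. ∎

Call a random matrix $A$ invariant if $O^{\rm T}AO$ has the law of $A$ for every signed permutation matrix $O$. Two off-diagonal entries of such a matrix are uncorrelated unless they have the same pair of indices, and all have the same second moment. Hence, for any fixed matrix $\Gamma$,
$$
E\{{\rm tr}(\Gamma A^\circ)\}^2\le\frac{2\|\Gamma\|_F^2\,E\|A^\circ\|_F^2}{p(p-1)}.\tag{A6}
$$

Because $F$ is symmetric, $D$ and $DO$ generate the same law for the data. The matrices used below have laws free of $D$, so the reordered $B$, its inverse, and the matrix $S$ of Step 1 are invariant. We condition on the conclusion of Lemma A3 for all five pilot samples. This preserves independence and invariance.

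*Proof of part* (ii). *Step 1: estimating the covariance matrix.* Fix an odd, smooth, compactly supported function $\psi$. Put $\alpha=E\psi'(X_{11})$ and $\beta=E\{X_{11}\psi(X_{11})\}$, assume that $\alpha+\beta\ne0$, and let
$$
v_\psi=2\{E\psi^2(X_{11})+\beta^2\}/(\alpha+\beta)^2 .
$$
Using the fifth pilot estimate, form $U_i=\hat WY_i=BX_i$ in the main sample. Estimate $M=BB^{\rm T}$ by
$$
\hat M_{jj}=\frac1{n_0}\sum_iU_{ij}^2,\qquad
\hat M_{jk}=\frac{\sum_i\{\psi(U_{ij})U_{ik}+\psi(U_{ik})U_{ij}\}}{n_0(\alpha+\beta)}\quad(j\ne k).
$$
Obtain $\tilde M$ by clipping the eigenvalues of $\hat M$ to $[1-\epsilon,1+\epsilon]$, and put $\tilde\Sigma=\hat W^{-1}\tilde M\hat W^{-\rm T}$. This matrix is unaffected by signed permutations of the rows of $\hat W$, so we may suppose that $B$ is ordered as in Lemma A3.

Let $b_j^{\rm T}$ be the rows of $B$, and put $\Delta=B-I$. For $k\ne j$, Taylor expansion in $X_{1k}$ gives
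$$
E\{\psi(b_j^{\rm T}X_1)X_{1k}\mid B\}=B_{jk}\{\alpha+O(\delta)\}.
$$
For $k=j$, the expectation is $\beta+O(\delta)$. Therefore
$$
E\{\psi(b_j^{\rm T}X_1)X_1\mid B\}=\beta\iota_j+\alpha(b_j-\iota_j)+c_j\iota_j+r_j,
$$
with $|c_j|\le C\delta$ and $\|r_j\|\le C\delta^2$. Take the inner product with $b_k$, and use $M_{jk}=B_{jk}+B_{kj}+(\Delta\Delta^{\rm T})_{jk}$ for $j\ne k$. This yields
$$
E(\hat M\mid B)-M=\frac{\alpha-\beta}{\alpha+\beta}\Delta\Delta^{\rm T}+\Xi,\qquad\|\Xi\|_F^2\le Cp\delta^4.
$$
The remainder $\Xi$ collects the terms $c_jB_{kj}$ and $b_k^{\rm T}r_j$, their transposes, and the diagonal of $\Delta\Delta^{\rm T}$.

The differences $U_{ij}-X_{ij}$ have $L^4$ norm at most $C\delta$. Hence $\Theta=\hat M-E(\hat M\mid B)$ satisfies
$$
E\|\Theta\|_F^2\le\{(v_\psi+C\delta)p^2+Cp\}/n_0.
$$
Clipping is the Frobenius projection onto a convex set that contains $M$. Moreover, $\|\tilde M-M\|\le2\epsilon$ and ${\rm tr}(\Delta\Delta^{\rm T})\le Cp\delta^2$. Consequently
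$$
\|\tilde M-M\|_F^2\le{\rm tr}\{(\hat M-M)(\tilde M-M)\}\le\|\Theta+\Xi\|_F\|\tilde M-M\|_F+Cp\epsilon\delta^2 ,
$$
and so $\|\tilde M-M\|_F^2\le\|\Theta+\Xi\|_F^2+Cp\epsilon\delta^2$.

Now $\delta^4=q_n^{6/5}$ and $\epsilon\delta^2=q_n^{21/20}$ are both of smaller order than $q_n$. The matrix $S=D^{-1}\tilde\Sigma D^{-\rm T}=B^{-1}\tilde MB^{-\rm T}$ therefore satisfies
$$
\|S-I\|\le3\epsilon,\qquad E\|S-I\|_F^2\le\{v_\psi+o_*(1)\}p^2/n.\tag{A7}
$$

*Step 2: removing the bias.* By (A6), the off-diagonal part of $S$ is under control, so it remains to correct its diagonal. Order the rows of the other four pilot estimates so that each $\hat W^{(s)}(\hat W^{(1)})^{-1}$ has the largest entry of each row, in modulus, on the diagonal. By Lemma A3, this gives the components a common labelling.

Let $\hat a_j^{(s)}$ be the columns of $(\hat W^{(s)})^{-1}$, and let $\hat b_j^{(s)\rm T}$ be the rows of $\hat W^{(s)}$. Define
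$$
\hat\pi_j=\frac{\hat a_j^{(1)}\hat b_j^{(2)\rm T}}{\hat b_j^{(2)\rm T}\hat a_j^{(1)}},\qquad
\hat\pi_j'=\frac{\hat a_j^{(3)}\hat b_j^{(4)\rm T}}{\hat b_j^{(4)\rm T}\hat a_j^{(3)}}.
$$
Let $\hat\Sigma_0$ be the second moment matrix of the main sample, and put $\hat\Omega_0=(n_0-p+1)\hat\Sigma_0^{-1}/n_0$. Our estimator is $\check\rho^2=1-(\check\Sigma_{11}\check\Omega_{11})^{-1}$, where
$$
\check\Sigma=\tilde\Sigma-\sum_j\hat\pi_j(\tilde\Sigma-\hat\Sigma_0)\hat\pi_j'^{\rm T},\qquad
\check\Omega=\tilde\Sigma^{-1}-\sum_j\hat\pi_j^{\rm T}(\tilde\Sigma^{-1}-\hat\Omega_0)\hat\pi_j'.
$$

Put $\pi_j=D^{-1}\hat\pi_jD$ and $\pi_j'=D^{-1}\hat\pi_j'D$. We claim that, for a fixed unit vector $x$ and a fixed symmetric matrix $K$,
$$
\Big\|\sum_jx^{\rm T}\pi_jK\pi_j'^{\rm T}x-\sum_jx_j^2K_{jj}\Big\|_{L^2}\le C\|K\|\delta p^{-1/2},\tag{A8}
$$
where in this claim $x_j$ denotes the $j$th entry of $x$. The same bound holds with $\pi_j^{\rm T}K\pi_j'$ in place of $\pi_jK\pi_j'^{\rm T}$.

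To prove the claim, rescale $a_j^{(s)}=D^{-1}\hat a_j^{(s)}$ and $b_j^{(s)}=D^{\rm T}\hat b_j^{(s)}$ to have $j$th entry one, which leaves $\pi_j$ and $\pi_j'$ unchanged. Let $A$ be a matrix with columns $a_j^{(s)}-\iota_j$ or $b_j^{(s)}-\iota_j$. It is invariant and has zero diagonal. By (A6) and Lemma A3,
$$
\|z^{\rm T}Az'\|_{L^2}\le C\delta p^{-1/2}\|z\|\|z'\|\tag{A9}
$$
for fixed vectors $z$ and $z'$.

The first sum in (A8) is $\sum_ju_ju_j'k_j/m_j$, where $u_j=x^{\rm T}a_j^{(1)}$, $u_j'=x^{\rm T}a_j^{(3)}$ and $k_j=b_j^{(2)\rm T}Kb_j^{(4)}$. The product $m_j$ of the two denominators is at least $1/2$. Given pilots 1 and 3, (A9) shows that $k_j-K_{jj}$ and $m_j-1$ have $L^2$ norms at most $C\|K\|\delta p^{-1/2}$ and $C\delta p^{-1/2}$ respectively. It also gives $E\|u\|^2\le C$ and $E\|u'\|^2\le C$, and $u$ and $u'$ are independent.

We may therefore replace $k_j/m_j$ by $K_{jj}$ at a cost within the bound (A8). What remains is
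$$
\sum_j(u_j-x_j)K_{jj}u_j'+\sum_jx_jK_{jj}(u_j'-x_j),
$$
and (A9) applies to both sums. Exchanging the roles of the $a$s and $b$s proves the second form of the claim.

*Step 3: the limiting risk.* Put $S_0=D^{-1}\hat\Sigma_0D^{-\rm T}$ and $T_0=D^{\rm T}\hat\Omega_0D$. We work on the event $\|S_0-I\|\le\epsilon$, whose probability tends to one by (F1). The matrices $S-S_0$ and $S^{-1}-T_0$ then have norm at most $C\epsilon$, and they are independent of pilots 1–4. Since $\epsilon\delta p^{-1/2}=q_n^{1/4}n^{-1/2}$, (A8) gives
$$
\frac{\check\Sigma_{11}}{\sigma_{11}}=d^{\rm T}S^\circ d+\sum_jd_j^2(S_0)_{jj}+r,\qquad
\frac{\check\Omega_{11}}{\omega_{11}}=e^{\rm T}(S^{-1})^\circ e+\sum_je_j^2(T_0)_{jj}+r'.
$$
Both remainders are negligible, by which we mean $o_*(1)n^{-1/2}$ in $L^2$, apart from an $o_p(n^{-1/2})$ term.

The $(S_0)_{jj}$ are independent, with mean one and variance $O(1/n)$. So $\sum_jd_j^2(S_0)_{jj}-1$ has mean square at most $C\eta_p^2/n$ and is negligible.

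Next, $(n_0-p+1)/(T_0)_{jj}$ is the residual sum of squares of the $j$th latent variable on the others. The explained sum of squares has conditional mean $p-1$ and conditional variance $O(p)$. Hence
$$
\frac1{(T_0)_{jj}}-1=\frac{n_0\{(S_0)_{jj}-1\}}{n_0-p+1}+O_{L^2}(p^{1/2}/n).
$$
As $(T_0)_{jj}\le2$, inverting this relation shows that $\sum_je_j^2(T_0)_{jj}-1$ is negligible too.

Finally, $S^{-1}+S-2I$ is invariant and has Frobenius norm at most $C\epsilon\|S-I\|_F$. By (A6) and (A7), we may replace $(S^{-1})^\circ$ by $-S^\circ$. Up to a negligible remainder, uniformly over $\mathcal D_p$,
$$
\check\rho^2-\rho^2=(1-\rho^2)\,{\rm tr}\{(dd^{\rm T}-ee^{\rm T})S^\circ\}.
$$
A last application of (A6) and (A7) gives $V_+(q)\le v(0)\{v_\psi+o_*(1)\}$.

It remains to choose $\psi$. If $J<\infty$, let $\psi$ approach the odd function $-f'/f$ in $L^2(F)$. Then $\alpha\to J$, $\beta\to1$ and $E\psi^2\to J$, so $v_\psi\to2/(J+1)$.

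If $J=\infty$, there are functions $\psi$ with $E\psi^2\le1$ and $\alpha$ arbitrarily large, because $J$ is the supremum of $(E\psi')^2/E\psi^2$ over compactly supported smooth functions (Huber, 1981, Ch. 4). Their odd parts have the same properties, and $|\beta|\le1$, so $v_\psi\to0$. Together with part (i), this proves the theorem. ∎

### A.5. Proof of Theorem 3

*Proof of part* (i). We work with $b=D^{\rm T}w$, so that $w^{\rm T}Y_i=b^{\rm T}X_i$. Finitely many atoms of $F$ have total mass exceeding $q$. By Hoeffding's inequality, all coordinate vectors are therefore admissible with probability tending to one.

We first exclude vectors with more than $n^{1/2}$ nonzero entries, by a counting argument of the type used by Odlyzko (1988). An admissible $b$ gives $k_n$ equations $b^{\rm T}X_i=z_{l(i)}$ in the unknowns $(b,z)\in\mathbb R^{p+K_n}$. Some $p+K_n$ of these equations have the same solution space as the whole system. There are at most $(2K_n+1)^n$ choices for the indices, the labels $l(i)$ and this subsystem.

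Fix one choice and condition on the observations in the subsystem. If it has a solution with more than $n^{1/2}$ nonzero entries in $b$, select one. That solution must satisfy the remaining equations. By the Kolmogorov–Rogozin inequality, a combination of $s$ independent variables with law $F$ and nonzero coefficients has no atom larger than $Cs^{-1/2}$ (Rogozin, 1961). The probability that some such $b$ is admissible is thus at most
$$
(2K_n+1)^n(Cn^{-1/4})^{k_n-p-K_n}\to0 .
$$

Hyperplanes whose normals have at most $n^{1/2}$ nonzero entries pick out $\exp\{o(n)\}$ subsets of any $2n$ points. By the Vapnik–Chervonenkis inequality, their empirical probabilities converge uniformly. Hence, uniformly over such $b$, the statistic $\hat\tau$ differs by $o_p(1)$ from
$$
\tau(b)={\rm pr}\{b^{\rm T}(X_1-X_2)=0\}.
$$

Let $\kappa(z)={\rm pr}(X_{11}-X_{21}=z)$, so that $\tau(\iota_j)=\kappa(0)\in(0,1)$. The Cauchy–Schwarz inequality gives $\kappa(z)<\kappa(0)$ for $z\ne0$. Since $\sum_z\kappa(z)\le1$, we also have $\kappa'=\sup_{z\ne0}\kappa(z)<\kappa(0)$.

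Suppose that $b$ has at least two nonzero entries, and condition on all but one of the corresponding terms. Their sum vanishes with probability at most $\kappa(0)$, so
$$
\tau(b)\le\kappa(0)-\{1-\kappa(0)\}\{\kappa(0)-\kappa'\}.
$$
It follows that, with probability tending to one, the selected vectors are multiples of the $p$ coordinate vectors.

On that event, $(\hat W^{\rm T}\hat W)^{-1}=D\,{\rm diag}(\hat s_j)D^{\rm T}$, where $\hat s_j=\|x_j\|^2/n$. The estimator $\hat\rho^2$ then satisfies
$$
\frac{1-\rho^2}{1-\hat\rho^2}=\Big(\sum_jd_j^2\hat s_j\Big)\Big(\sum_je_j^2\hat s_j^{-1}\Big).
$$
The $\hat s_j$ are independent, with mean one and variance $O(1/n)$. By truncation and Hoeffding's inequality, they all exceed $1/2$ with probability tending to one. The right side is therefore
$$
1+O_p\{n^{-1/2}(\|d\|_\infty+\|e\|_\infty)+n^{-1}\}.
$$
Since $\|d\|_\infty\ge n^{-1/2}$, the result follows. ∎

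*Proof of part* (ii). Choose $\lambda>0$ with $3\lambda<q-q_{\rm s}$ and $\lambda<t/(1-t)$. Use the prior of §A.2 with
$$
p-p_0=\lfloor\lambda n\rfloor,\qquad s_j=1/n,\qquad\omega_0=(1-t)^{-1}-\lambda.
$$

We first bound the error in recovering $x_j$ from $P_jx_j$, by an entropy argument like those used for linear compression (Wu & Verdú, 2010). Write $F$ as a mixture in which a law $F_0$, with bounded density and bounded support, has weight $1-q+3\lambda$. Reveal which entries of $x_j$ come from $F_0$, together with the values of all the others.

For $Z_j$ of full rank, $P_j$ has rank at most $\{1-q+\lambda+o(1)\}n$. With probability tending to one, the number of unrevealed entries exceeds this rank by at least $\lambda n$. After a rotation, those entries split into an observed vector $\xi_1$ and an unobserved vector $\xi_2$ of dimension at least $\lambda n$. The two boundedness conditions give
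$$
\mathcal H(\xi_2\mid\xi_1)=\mathcal H(\xi_1,\xi_2)-\mathcal H(\xi_1)\ge-Cn .
$$
Since the normal law maximizes entropy for a given variance, the mean squared error for $\xi_2$ is at least $cn$. Revealing information can only reduce this error. Hence
$$
\Gamma_j=E\{{\rm cov}(x_j\mid Z_j,P_jx_j)\mid Z_j\}
$$
has trace at least $cn$. Its range lies in the row space of $Z_j$.

By (F1), the eigenvalues of $Z_jZ_j^{\rm T}/n$ lie in $[c,C]$ with probability tending to one. On that event, (A4) gives
$$
E\{{\rm var}(\nu_j)\mid Z_j\}=\frac{nE\|w_j\|^2}{j-1}\,{\rm tr}\{\Gamma_jZ_j^{\rm T}(Z_jZ_j^{\rm T})^{-2}Z_j\}\ge c.
$$
Also, $E(\int x^4\,d\nu_j\mid Z_j)\le Cn^2E(\|u_j\|^4\mid Z_j)\le C$.

By the Paley–Zygmund and Markov inequalities, with probability bounded away from zero $\nu_j$ lies in a fixed set $\{\nu:{\rm var}(\nu)\ge c,\ \int x^4\,d\nu\le C\}$. This set is weakly compact and contains no point mass, so $\mathcal M$ has a positive minimum on it. By posterior independence and (A3),
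$$
nE\,{\rm var}(\omega\mid\mathcal F_p)=n^{-1}\sum_{j>p_0}\{E\mathcal M(\nu_j)+o(1)\}\ge c .
$$
The result follows from (A2). ∎
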